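# Protocol Coding with Three Users and Rare Erasures: Rhombille Multisymbols and the Value of Lookahead

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter can send secondary information by permuting the packets that a primary scheduler has placed in a frame. We ask whether it helps to know the contents of future frames. We assume i.i.d. user addresses, independent packet erasures with probability $p$, and a frame length tending to infinity. With two users, the gain from lookahead vanishes for every $p$. With any fixed number of users above two, it stays positive if $p>0$ is small enough. For three users and all $p$ below an absolute constant, we determine the capacity with and without lookahead to within $o(1)$ nats per frame. Sorted frames, which are optimal for two users, attain neither limit. Both limits are attained by sorting the packets around a circle and rotating the result, a rule that organizes the frames into the rhombille tiling. The limiting gain from lookahead is then $(6\log\varphi-4\log2)p+O(p^2)$ nats per frame, where $\varphi$ is the golden ratio.

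## I. Introduction

### A. Motivation and Initial Observations

In the model of Popovski and Utkovski [1], a primary system decides how many packets of a frame go to each user. This is the *state* of the frame, and a secondary transmitter chooses only the order of the packets. Its input letters are *multisymbols*, which prescribe one ordering for each state. The orderings in a multisymbol represent the same letter, so they should be hard to tell apart. With two users the best choice is to sort the frame, up to a fixed permutation of the slots.

Consider now three users and the frame $112233$. Changing the address of one packet leads to six other states. Sorting represents four of them by words at Hamming distance one:
$$111233,\quad 122233,\quad 112223,\quad 112333.$$
If the frame is read around a circle, there is a third boundary to move, and the words $312233$ and $112231$ take care of the other two. We will see that this cannot be done at every state: the average number of such neighbors is asymptotically at most four. They can, however, be distributed unevenly, with six at one third of the states and three at the rest.

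This suggests a use for lookahead. A transmitter that knows the coming states can select a codeword whose multisymbols tend to meet those states at their most ambiguous points. We ask whether this increases the capacity, and which multisymbols are best with and without it.

### B. Related Work and Contributions

The capacity results of [1]–[3] concern two addresses and causal state knowledge; see also [4]. We start from the general capacity formulas of Shannon [5] and of Gel'fand and Pinsker [6]. The difficulty lies in optimizing them over all multisymbols. We know of no earlier treatment of lookahead in this model, or of the constant term of its capacity for three users.

Multisymbols also occur in distributed task allocation, where the objective is the worst-case Hamming distance between neighboring states [7]–[9]. Lemma 3 extends a three-step argument of Su, Su, Dornhaus and Lynch [7], reproduced in [8]. The link between such assignments and lozenge tilings is familiar from triangulations of products of simplices [10], [11]. We use de Bruijn's description of tilings by lines [12], and we control defects in the manner of Peierls [13]. Yoo et al. [14] compare lozenge tilings through a convex function of the vertex degree in a magnetic model. The same device appears in our second-order term.

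Our results concern long frames, i.i.d. addresses and erasures. Theorem 1 shows that lookahead is asymptotically useless for two users, and useful for three or more when erasures are rare. Theorem 2 determines both capacities for three users and rare erasures. Its converse bounds hold over all multisymbols, with no tiling structure or periodicity assumed.

## II. System Model

### A. Communication Scenario

A frame has $F$ slots. The addresses of its packets are drawn independently from a fixed distribution $a$ on $\{1,\dots,K\}$, with all $a_i>0$, and frames are independent. The state $S$ is the vector of address counts. It has a multinomial distribution $P_S$ on the set $\mathcal S$ of nonnegative points of
$$\mathbb L=\{s\in\mathbb Z^K:s_1+\dots+s_K=F\}.$$
The transmitted word $\mathbf X$ must have composition $S$. A *multisymbol* $x$ assigns to each $s\in\mathcal S$ a word $x(s)$ of composition $s$.

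### B. Error Model and State Information

Each slot is erased independently with probability $p\in(0,1)$, which gives the output $\mathbf Y$. The receiver is not told the state. Let $C_F$ be the capacity per frame when the transmitter knows the present and past states. Let $C_F^{\rm nc}$ be the capacity with *lookahead*, meaning that all states of the coding block are known in advance. Logarithms are natural. We measure both capacities against
$$R_F=F(1-p)H(a)-H(S),$$
where $H(S)=\frac{K-1}{2}\log(2\pi eF)+\frac12\sum_i\log a_i+o(1)$.

Terms $o(1)$ refer to $F\to\infty$ with $a,p$ fixed, and are uniform over multisymbols. Terms $O(\cdot)$ assume $p\le1/2$ and have constants depending only on $K$. We write $\langle\cdot\rangle$ for expectation under $P_S$, and $e_i$ for the unit vectors.

Call $s$ *typical* if $\|s-Fa\|_1\le F^{2/3}$. Typical states have total probability $1-o(1)$, and $P_S(s+e_i-e_j)/P_S(s)\to1$ uniformly on them. Hence
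$$\varepsilon_F:=\max_{i,j}\sum_{s\in\mathbb L}|P_S(s+e_i-e_j)-P_S(s)|\to0. \tag{1}$$

## III. Framework for Analyzing the Two Capacities

### A. Reduction to Equivocation

Let $\mathcal H(x,P)$ denote $H(S|\mathbf Y)$ when $S$ has distribution $P$ and $\mathbf X=x(S)$. The causal part of the next proposition follows the decomposition used in [1].

**Proposition 1.** *We have*
$$C_F=R_F+\max_x\mathcal H(x,P_S),\qquad C_F^{\rm nc}=R_F+\max\sum_uP_U(u)\,\mathcal H(x_u,P_{S|U=u}).$$
*The second maximum is over finite random variables $U$, jointly distributed with $S$, and multisymbols $x_u$.*

*Proof.* Regard the channel input as a permutation applied to the sorted frame. By [6], $C_F^{\rm nc}$ is the maximum of $I(U;\mathbf Y)-I(U;S)$ with $\mathbf X=x_U(S)$. By [5], $C_F$ is the same maximum with $U$ independent of $S$. The chain rule gives
$$I(U;\mathbf Y)-I(U;S)=I(\mathbf X;\mathbf Y)-H(S)+H(S|U,\mathbf Y).$$
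The slot marginals average to $a$, so $I(\mathbf X;\mathbf Y)\le F(1-p)H(a)$. Now apply an independent uniform permutation to the slots and append it to $U$. This makes $\mathbf X$ i.i.d., which attains the bound, and it leaves $H(S|U,\mathbf Y)$ unchanged. ∎

### B. Lists of Confusable States

Fix a multisymbol. Let $D(s,s')$ be the set of slots in which $x(s)$ and $x(s')$ differ. Then
$$|D(s,s')|\ge\rho(s,s'):=\tfrac12\|s-s'\|_1.$$
Unqualified distances refer to $\rho$. There are $O(r^{K-2})$ lattice points at distance $r\ge1$ from a given point. An *edge* is a pair of lattice points at distance one. It is *tight* if both ends are states and $|D(s,s')|=1$. The *degree* $d(s)$ is the number of tight edges at $s$.

A set $E$ of erased slots partitions $\mathcal S$ into the *lists*
$$L_E(s)=\{s':D(s,s')\subseteq E\}.$$
Let $\pi(L)$ be the probability that $L$ is one of the lists. Then
$$\mathcal H(x,P)=\sum_L\pi(L)\Phi(L),\qquad \Phi(L)=\sum_{s\in L}P(s)\log\frac{P(L)}{P(s)}.$$
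For weights $\omega:\mathcal S\to[1,2]$, put $\omega(L)=\sum_{s\in L}\omega(s)$ and define
$$g_s(E)=\log\frac{\omega(L_E(s))}{\omega(s)},\qquad h_\omega(s)=\mathbb E\,g_s(E),$$
$$\Delta_\omega(L)=\sum_{s\in L}P(s)\log\frac{\omega(L)}{\omega(s)}-\Phi(L).$$
Gibbs' inequality gives $\Delta_\omega(L)\ge0$, so
$$\mathcal H(x,P)=\sum_sP(s)h_\omega(s)-\sum_L\pi(L)\Delta_\omega(L)\le\sum_sP(s)h_\omega(s). \tag{2}$$
We omit the subscript when $\omega\equiv1$. Discarding a set $Z\not\ni s$ of states from the lists lowers $h_\omega(s)$ by at most
$$2\sum_{s'\in Z}p^{|D(s,s')|}. \tag{3}$$

**Lemma 1.** *Uniformly in $F,x,s,\omega$,*
$$h_\omega(s)=\lambda_\omega(s)p+\mu_\omega(s)p^2+O(p^3),$$
*where the coefficients*
$$\lambda_\omega(s)=\sum_fg_s(\{f\}),\qquad \mu_\omega(s)=\sum_{f<f'}\big[g_s(\{f,f'\})-g_s(\{f\})-g_s(\{f'\})\big]$$
*are $O(1)$.*

*Proof.* Discard the states with $|D(s,s')|\ge3$. By (3), this costs at most $2\sum_{s'}p^{\max(3,\rho(s,s'))}=O(p^3)$. It does not alter $g_s(E)$ for $|E|\le2$. What remains is a bounded function of a bounded number of slots. Its expectation is a polynomial in $p$ with bounded degree and coefficients, and its first two coefficients are those displayed. ∎

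## IV. Cyclic Multisymbols

### A. Definition and Achievable Rates

We now generalize the example from the introduction. Given a state $s$ and an integer $b_0$, set $b_i=b_0+s_1+\dots+s_i$. Give address $i$ to the slots $b_{i-1}+1,\dots,b_i$, read modulo $F$. The *sorted multisymbol* always takes $b_0=0$. The *cyclic multisymbol* with offset $u\in\{1,\dots,K\}$ takes the unique $b_0$ for which the *level*
$$k(s,u)=b_1+\dots+b_K-u$$
lies in $\{1,\dots,K\}$. As $u$ varies, each state takes each level once.

Erasures next to a boundary hide its position. Let $G_i^\pm$ be independent nonnegative integers with $\Pr(G_i^\pm\ge n)=p^n$. Define
$$B=\mathbb Z^K\cap\prod_{i=1}^K[-G_i^-,G_i^+],\qquad N_j=\#\{v\in B:v_1+\dots+v_K=j\}.$$
For positive $w_1,\dots,w_K$, with all other $w_k$ equal to zero, put
$$\eta(p,w)=\sum_{k=1}^K\frac{w_k}{w_1+\dots+w_K}\,\mathbb E\log\frac{\sum_jw_{k+j}N_j}{w_k}.$$
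Also put $\eta_{\rm s}(p)=\mathbb E\log(1+G_1^-+G_1^+)$.

**Lemma 2.** *For every $K\ge2$ and $p\in(0,1)$,*
$$\liminf_F(C_F^{\rm nc}-R_F)\ge\eta(p,w),\qquad \liminf_F(C_F-R_F)\ge\eta(p,\mathbf 1).$$
*For the sorted multisymbol, $\mathcal H(x,P_S)\to(K-1)\eta_{\rm s}(p)$.*

*Proof.* Let $U$ be the offset, with $P_{U|S}(u|s)$ proportional to $w_{k(s,u)}$. If $w=\mathbf 1$, then $U$ is independent of $S$. The equivocation $H(S|U,\mathbf Y)$ is the average over $s,u,E$ of the nonnegative quantity
$$\log\sum_{s'\in L_E(s)}\frac{P_S(s')\,w_{k(s',u)}}{P_S(s)\,w_{k(s,u)}}.$$
Keep only typical $s$, and only those $s'$ whose boundaries are $b+v$ with $\|v\|_\infty\le r$. For large $F$, every such $v$ that keeps the level in $\{1,\dots,K\}$ gives a distinct state, and different boundaries sweep disjoint sets of slots. The state lies in the list exactly when all swept slots are erased. These events have the same joint distribution as the events $v\in B$. Since $P_S(s')/P_S(s)\to1$, letting $F\to\infty$ and then $r\to\infty$ proves both inequalities.

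The sorted multisymbol has $K-1$ moving boundaries and no level constraint. The same argument gives the lower bound $(K-1)\eta_{\rm s}$. The matching upper bound follows from (2), since by (3) the function $h$ is bounded and the contribution of states beyond distance $r$ tends to zero uniformly. ∎

### B. The Constants for Three Users

For $K=3$ take $w=(1,\theta,1)$. We call the middle level the *hub* and the outer levels the *rim*. Their terms in $\eta(p,w)$ involve
$$h_{\rm hub}(\theta)=\mathbb E\log\Big(N_0+\frac{N_{-1}+N_1}{\theta}\Big),\qquad h_{\rm rim}(\theta)=\mathbb E\log(N_0+\theta N_1+N_2).$$
The first function decreases strictly from $+\infty$, and the second increases strictly to $+\infty$. They therefore agree at a unique $\theta_p>0$. Define
$$\eta_{\rm c}(p)=\tfrac13h_{\rm hub}(1)+\tfrac23h_{\rm rim}(1),\qquad \eta_{\rm nc}(p)=h_{\rm hub}(\theta_p)=h_{\rm rim}(\theta_p). \tag{4}$$
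These are the values of $\eta(p,w)$ at $\theta=1$ and $\theta=\theta_p$.

Uniformly for $\theta\in[1,2]$,
$$h_{\rm hub}(\theta)=6p\log(1+1/\theta)+O(p^2),\qquad h_{\rm rim}(\theta)=3p\log(1+\theta)+O(p^2).$$
The leading terms agree when $\theta^2=\theta+1$, and this is a simple zero of their difference. With $\varphi=(1+\sqrt5)/2$, we obtain as $p\to0$
$$\theta_p=\varphi+O(p),\qquad \eta_{\rm nc}(p)=6p\log\varphi+O(p^2). \tag{5}$$
At $\theta=1$, enumerating the boxes with $\sum_i(G_i^-+G_i^+)\le2$ gives the second-order coefficients $9\log\frac34$ for the hub and $9\log\frac32$ for the rim. With $\kappa=\log\frac{27}{16}$,
$$\begin{aligned}\eta_{\rm c}(p)&=4p\log2+3\kappa p^2+O(p^3),\\ 2\eta_{\rm s}(p)&=4p\log2+2\kappa p^2+O(p^3).\end{aligned} \tag{6}$$

## V. The Value of Lookahead

The following obstruction limits the number of tight edges.

**Lemma 3.** *If $t\in\mathbb Z^K$ has coordinate sum $F+1$, the tight edges among $t-e_1,\dots,t-e_K$ form a forest. Consequently $\langle d\rangle\le2(K-1)+o(1)$.*

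*Proof.* Suppose, after relabeling, that $t-e_1,\dots,t-e_m$ form a tight cycle with $m\ge3$. Its steps change an address $2\to1$, then $3\to2$, and so on, ending with $1\to m$. The slot used in the first step can be changed again only in the last step. It thus ends with address $1$ or $m$, although it began with $2$. This is a contradiction.

Each edge belongs to exactly one of these sets of $K$ points, and each set contains at most $K-1$ tight edges. By (1),
$$\langle d\rangle\le2(K-1)\sum_tP_S(t-e_1)+O(\varepsilon_F)=2(K-1)+o(1).\qquad∎$$

**Theorem 1.** *(a) For $K=2$ and every $p\in(0,1)$, both $C_F-R_F$ and $C_F^{\rm nc}-R_F$ tend to $\eta_{\rm s}(p)$.*

*(b) For fixed $K\ge3$,*
$$\limsup_F(C_F-R_F)\le2(K-1)p\log2+O(p^2),$$
$$\liminf_F(C_F^{\rm nc}-R_F)\ge2Kp\log\Big(2\cos\frac{\pi}{K+2}\Big)-O(p^2).$$
*The second coefficient of $p$ is strictly larger. Hence $\liminf_F(C_F^{\rm nc}-C_F)>0$ for all $p$ below a positive threshold depending only on $K$.*

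*Proof.* (a) We need the result of [1] that sorting maximizes $\mathcal H(x,P)$, here for an arbitrary $P$. The proof there treats the output entropy as a sum over slots, although the slots depend on one another through the state. We therefore give a direct compression argument.

Fix two slots $f<f'$, and replace the pattern $21$ in them by $12$ in every word. The joint distribution of $S$ and the other outputs is unchanged. Given those outputs, the old distribution of $(X_f,X_{f'})$ is a mixture of the new one and its mirror image. The entropy of $(Y_f,Y_{f'})$ is concave and mirror invariant, so $H(\mathbf Y)$ does not increase. Since $H(S)$ and $H(\mathbf Y|S)$ are unchanged, the equivocation does not decrease. Repeating the operation sorts all words.

For the sorted multisymbol, $h(s)\le\eta_{\rm s}(p)$ at every state. Thus (2) and Proposition 1 give $C_F^{\rm nc}-R_F\le\eta_{\rm s}(p)$. Lemma 2 gives the matching causal lower bound.

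(b) Since $\log n\le(n-1)\log2$ for integers $n\ge1$, we have $\lambda(s)\le d(s)\log2$. The first bound follows from (2) and Lemmas 1 and 3.

For the second, put $\alpha=\pi/(K+2)$ and $w_k=\sin(k\alpha)\sin((k+1)\alpha)$ for $0\le k\le K+1$. Then $w_0=w_{K+1}=0$ and $w_{k-1}+w_k=2\cos\alpha\,\sin^2(k\alpha)$. Therefore
$$\log\frac{(w_{k-1}+w_k)(w_k+w_{k+1})}{w_k^2}=2\log(2\cos\alpha),\qquad 1\le k\le K. \tag{7}$$
Keeping only the boxes with two points gives $\eta(p,w)\ge2Kp(1-p)^{2K}\log(2\cos\alpha)$, and Lemma 2 applies. Finally, summing (7) yields
$$2K\log(2\cos\alpha)=\sum_{k=1}^{K-1}\log\frac{(w_k+w_{k+1})^2}{w_kw_{k+1}}\ge(K-1)\log4.$$
The inequality is strict for $K\ge3$, because then $w_1\ne w_2$. ∎

## VI. Achieving the Capacities with Three Users

### A. Multisymbols and Lozenge Tilings

From now on $K=3$, so $\mathbb L$ is the triangular lattice. Each edge lies in one *up* triangle $\{t+e_i\}$ and one *down* triangle $\{t-e_i\}$. A triangle is *proper* if exactly two of its edges are tight, and their common vertex is its *center*. It is *full* if all three are tight. By Lemma 3, only up triangles can be full.

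A single erasure produces lists that are single states, tight edges or full triangles. If $\tau(s)$ counts the full triangles at $s$, then
$$\lambda(s)=d(s)\log2-\tau(s)\log\tfrac43. \tag{8}$$

Two proper triangles sharing their non-tight edge form a *lozenge*. The words at the ends of that edge differ in two slots, and the other two vertices carry the two intermediate words. Hence opposite sides of a lozenge change the same slot, and adjacent sides change different slots. An *open wedge* is a path of two tight edges that are not sides of a common lozenge. Let $n_{\rm mid}(s)$ and $n_{\rm end}(s)$ count the open wedges with middle point $s$ and with an endpoint $s$, respectively.

**Lemma 4.** *If every triangle with a vertex within distance $2$ of $s$ is proper, then $3\le d(s)\le6$ and*
$$\mu(s)=n_{\rm mid}(s)\log\tfrac34+n_{\rm end}(s)\log\tfrac32,\qquad n_{\rm mid}(s)=\tfrac12d(s)(d(s)-3).$$

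The proof is in Appendix A. The first-order term will force a lozenge tiling, and the second-order term favors extreme degrees. We therefore call a lattice point *crystalline* if its six triangles are proper and its degree is $3$ or $6$. A region of such points carries the rhombille tiling, in which each vertex of degree six is surrounded by six of degree three. Appendix B shows that this determines the multisymbol locally.

**Lemma 5.** *Let $\theta\in[1,2]$, and let $\omega$ equal $\theta$ at states of degree $6$ and $1$ elsewhere. Suppose that all points within distance $3m+3$ of $s$ are crystalline, where $m\ge1$. Then*
$$h_\omega(s)=O(mp^m)+\begin{cases}h_{\rm hub}(\theta),&d(s)=6,\\ h_{\rm rim}(\theta),&d(s)=3.\end{cases}$$
*If also all $s_i>2m+1$, then within distance $m-1$ of $s$ the multisymbol agrees with a cyclic one, up to a permutation of the slots.*

### B. The Two Converse Bounds

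The next two propositions are proved in Appendices C and D. In both, $p_0>0$ is an absolute constant.

**Proposition 2.** *Let $p\le p_0$. For any multisymbol $x$, let $\delta$ be the $P_S$-probability that $S$ is not crystalline. Then*
$$\mathcal H(x,P_S)\le\eta_{\rm c}(p)-\tfrac14p^2\delta+o(1).$$

**Proposition 3.** *Let $p\le p_0$. For every $F$, every multisymbol $x$ and every distribution $P$ on $\mathcal S$,*
$$\mathcal H(x,P)\le\eta_{\rm nc}(p).$$

We can now state the main result.

**Theorem 2.** *There is an absolute constant $p_0>0$ such that the following hold for three users, any fixed positive address distribution, and $0<p\le p_0$.*

*(a) With the constants defined in (4),*
$$C_F=R_F+\eta_{\rm c}(p)+o(1),\qquad C_F^{\rm nc}=R_F+\eta_{\rm nc}(p)+o(1).$$
*Permutations of cyclic multisymbols achieve both expressions.*

*(b) The limiting gain from lookahead is $(6\log\varphi-4\log2)p+O(p^2)>0$. Without lookahead, the limiting loss from using only permutations of the sorted multisymbol is $p^2\log\frac{27}{16}+O(p^3)>0$.*

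*(c) Suppose $\mathcal H(x_F,P_S)\to\eta_{\rm c}(p)$, and fix $r$. With probability tending to one, $x_F$ agrees within distance $r$ of $S$ with a permuted cyclic multisymbol. The offset and permutation may depend on $S$.*

*Proof.* Part (a) combines Lemma 2 with Propositions 1–3. Part (b) follows from Lemma 2, (5) and (6), after reducing $p_0$ if necessary. In part (c), Proposition 2 forces $\delta\to0$. By (1), all points within any fixed distance of $S$ are then crystalline with probability tending to one, and Lemma 5 applies. ∎

## VII. Further Considerations and Numerical Illustrations

The table lists the coefficient of $p$ in the constant term, in nats. The last two entries of the bottom row are only lower bounds.

| $K$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| Without lookahead | 1.386 | 2.773 | 4.159 | 5.545 |
| With lookahead | 1.386 | 2.887 | ≥ 4.394 | ≥ 5.888 |

With three users and no lookahead, the state falls on a hub one third of the time. Lookahead raises this fraction to $\theta_p/(\theta_p+2)$, which tends to $1/\sqrt5\approx0.447$ as $p\to0$. The resulting gain is a bounded number of nats per frame, so it does not change the limiting rate per packet.

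The constants in Theorem 2(a) are exact throughout $(0,p_0]$. We have not computed $p_0$, and the present estimates would give a very small value.

## VIII. Conclusion

For long frames and rare erasures, knowledge of future frames has a nonvanishing value exactly when there are at least three users. For three users in this regime, one construction is asymptotically optimal with and without that knowledge, and lookahead changes only how often its hubs are visited. It remains open whether this construction is optimal for every erasure probability, and what the exact constants are for four or more users.

## Appendix

### A. Proof of Lemma 4

No two consecutive edges at $s$ are both non-tight, so $d(s)\ge3$. Two tight edges at $s$ are sides of a common lozenge exactly when they are cyclically consecutive among the tight edges. Thus $n_{\rm mid}=\binom d2-d$.

Let $L=L_{\{f,f'\}}(s)$. We first show that any $t,t'\in L$ with $|D(t,t')|=2$ have a common tight neighbor. If $\rho(t,t')=1$, a proper triangle on $tt'$ supplies one. Note that a non-tight edge of a proper triangle in direction $e_j-e_i$ changes one slot $i\to k$ and another $k\to j$, where $k$ is the third address. If $\rho(t,t')=2$, there are two cases, up to exchanging $t$ and $t'$.

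*Case 1: $t'-t=2(e_j-e_i)$.* Both slots must change $i\to j$. Let $y$ be the midpoint. If $ty$ were not tight, it would change a slot $k\to j$. The move from $y$ to $t'$ alters no slot carrying $j$, so this change would persist, a contradiction. Thus $ty$ is tight, and by symmetry so is $yt'$.

*Case 2: $t'-t=e_j+e_k-2e_i$.* Both changed slots must carry $i$ in $x(t)$. Put $y=t+e_j-e_i$ and $y'=t+e_k-e_i$. The triangles $tyy'$ and $t'yy'$ are proper. If neither $y$ nor $y'$ is a common tight neighbor, then $t,y,y',t'$ is a tight path, after possibly exchanging $j$ and $k$. Its changes are $i\to j$, $j\to k$, $i\to j$. The first two use different slots, since $tyy'$ is not full. The second slot therefore carries $j$ in $x(t)$ and $k$ in $x(t')$, a contradiction.

The common neighbor belongs to $L$, so the tight graph on $L$ has diameter at most two. Each of its vertices has at most one edge changing $f$ and one changing $f'$, because there are no full triangles. It is therefore a path with at most two edges, or an alternating four-cycle. Such a cycle is a lozenge, and such a two-edge path is an open wedge. Conversely, every open wedge through $s$ is the list of its two slots.

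The summand of $\mu(s)$ in Lemma 1 is zero for a single state, an edge or a lozenge. It is $\log\frac34$ at the middle of an open wedge and $\log\frac32$ at an end. ∎

### B. Proof of Lemma 5

*The tiling.* At a crystalline point of degree three, tight and non-tight edges alternate. In a triangle of crystalline points, the center therefore has degree six and the other vertices have degree three. Passing between adjacent triangles shows that the points of degree six form one class of the three-coloring of the lattice. The tight edges are exactly those incident to this class.

Choose a point $o$ of degree six with $\rho(o,s)\le1$. For a point $o+z$, put $\ell_i=z_i-z_{i+1}$, with indices modulo three, and let $b_i$ be the integer nearest to $\ell_i/3$. Since $\ell_i-\ell_{i-1}=3z_i$, this identifies the lattice with
$$\Sigma=\{b\in\mathbb Z^3:|b_1+b_2+b_3|\le1\},\qquad z_i=b_i-b_{i-1}.$$
In the crystalline region, the points of degree six have coordinate sum zero. The tight edges are the steps $b\to b+e_i$ within $\Sigma$, and such a step changes an address $i+1\to i$. Label it $(i,n)$ if $b_i$ goes from $n-1$ to $n$. The edges with this label are exactly the tight edges crossed by the line $\ell_i=3n-\frac32$.

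*The slots.* Consider the $6m$ lines with $-m<n\le m$, inside the hexagon $\max_i|z_i|\le3m$. All lozenges meeting this hexagon lie in the crystalline region. A line enters and leaves a lozenge through sides with the same label, hence through opposite sides. All edges along it therefore change one slot $f(i,n)$.

Any two nonparallel lines among these meet in the hexagon, inside a lozenge, so their slots differ. For parallel lines, follow the path from $-m(e_i-e_{i+1})$ to $m(e_i-e_{i+1})$ with alternating steps $+e_i$ and $-e_{i+1}$. Each step $+e_i$ turns a slot $f(i,n)$ from $i+1$ to $i$, and the other steps do not touch these slots. No slot can be turned in this way twice. Hence all $6m$ slots are distinct.

The set $\Sigma_m=\Sigma\cap[-m,m]^3$ lies in the hexagon. It is connected, since from any nonzero point some coordinate can be moved toward zero within $\Sigma$. Throughout $\Sigma_m$, slot $f(i,n)$ thus carries $i$ if $b_i\ge n$ and $i+1$ otherwise, and all other slots are constant. When all $o_i>2m$, this is a permuted cyclic multisymbol with a hub at $o$.

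*The entropy.* By the description just obtained, $L_E(s)\cap\Sigma_m$ has the same distribution as $(b(s)+B)\cap\Sigma_m$. Since $|b_i|\le(2\max_j|z_j|+1)/3$, points outside $\Sigma_m$ are at distance at least $m$ from $s$. A point at distance $r$ belongs to $L_E(s)$ with probability at most $p^r$, and the same holds for $b(s)+B$. There are $6r$ such points. As in (3), discarding the points outside $\Sigma_m$ changes either expected logarithm by at most $12\sum_{r\ge m}rp^r=O(mp^m)$. ∎

### C. Proof of Proposition 2

Let $\delta_1$ be the probability that $S$ is a vertex of an improper triangle, and let $\delta_2=\Pr(d(S)\in\{4,5\})$. Then $\delta\le\delta_1+\delta_2$. For any $Z\subseteq\mathbb L$ and $r\ge1$, a union bound and (1) give
$$\Pr(\rho(S,Z)\le r)=O\big(r^2(P_S(Z)+r\varepsilon_F)\big). \tag{9}$$
By (2), it suffices to bound $\langle h\rangle$. We treat its expansion term by term.

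*First order.* Let $j(T)$ be the number of tight edges of a triangle $T$. Let $q$ be the expected sum of $2-j(T)$ over the three down triangles at $S$, and define $q'$ likewise for up triangles. Counting edges in either family and using (1),
$$\langle d\rangle=4-\tfrac23q+o(1)=4-\tfrac23q'+o(1).$$
Lemma 3 gives $0\le q\le6\delta_1$, so
$$\langle d\rangle=4+O(\delta_1)+o(1). \tag{10}$$
The expected number of improper down triangles at $S$ is at most $q$. For up triangles it is at most $q'+2\langle\tau\rangle$. Hence $\delta_1\le2q+2\langle\tau\rangle+o(1)$. Both $\frac23\log2$ and $\log\frac43$ exceed $\frac14$, so (8) yields
$$\langle\lambda\rangle\le4\log2-\tfrac18\delta_1+o(1). \tag{11}$$

*Second order.* By (9), the hypothesis of Lemma 4 fails with probability $O(\delta_1)+o(1)$. By (1), $\langle n_{\rm end}\rangle=2\langle n_{\rm mid}\rangle+o(1)$. Moreover, $\log\frac34+2\log\frac32=\kappa$, and
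$$\tfrac12d(d-3)=3(d-3)-\mathbf 1\{d\in\{4,5\}\},\qquad 3\le d\le6.$$
Together with (10), these facts give
$$\langle\mu\rangle=\kappa(3-\delta_2)+O(\delta_1)+o(1). \tag{12}$$

*Higher orders.* Put $\nu(s)=h(s)-\lambda(s)p-\mu(s)p^2$. Let $\bar\nu$ be the affine function whose values at $6$ and $3$ are the corresponding remainders of $h_{\rm hub}(1)$ and $h_{\rm rim}(1)$. Its coefficients are $O(p^3)$, and
$$\eta_{\rm c}(p)=4p\log2+3\kappa p^2+\bar\nu(4).$$
The difference $\nu(s)-\bar\nu(d(s))$ is always $O(p^3)$. Suppose Lemma 5 applies at $s$ with some $m\ge3$. Its estimate holds for all $p\le\frac12$, so the first two coefficients of the two expansions coincide, and the difference is $O(mp^m)$.

If $m$ is the largest such integer, then $s$ is within distance $3m+6$ of a non-crystalline point. If there is no such $m$, it is within distance $12$ of one. Thus (9) gives
$$\big\langle|\nu-\bar\nu(d)|\big\rangle\le\sum_{m\ge3}O(m^4p^m)(\delta+\varepsilon_F)=O(p^3\delta)+o(1).$$
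By (10), $\langle\bar\nu(d)\rangle=\bar\nu(4)+O(p^3\delta_1)+o(1)$. Combining these estimates with (11) and (12),
$$\langle h\rangle\le\eta_{\rm c}(p)-\big(\tfrac p8-O(p^2)\big)\delta_1-\big(\kappa p^2-O(p^3)\big)\delta_2+o(1).$$
Since $\kappa>\frac12$, both parentheses exceed $p^2/4$ when $p$ is below an absolute constant. ∎

### D. Proof of Proposition 3

The distribution $P$ is now arbitrary, so (1) is unavailable. We show instead that $P$ is penalized wherever it departs from a particular local pattern.

*Step 1: a bound for one triangle.* Let $\mathcal L_1$ be the family of lists of size at least two produced by single erasures, and put $A=\sum_{L\in\mathcal L_1}\Phi(L)$. For a triangle $T$, let $W(T)$ be the sum of $\Phi$ over its tight edges. Set $\Psi(T)=2\Phi(T)-W(T)$ if $T$ is full, and $\Psi(T)=W(T)$ otherwise. Each edge lies in two triangles, at most one of them full, so
$$2A=\sum_T\Psi(T).$$

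Call $T$ *regular* if it is proper, its vertices have positive mass, and the ratio of the center's mass to each other vertex's mass lies in $[\frac32,2]$. We claim that, for an absolute $c>0$,
$$\Psi(T)\le\big(2\log\varphi-c\,\mathbf 1\{T\text{ irregular}\}\big)P(T). \tag{13}$$
By homogeneity we may take $P(T)=1$. With at most one tight edge, $\Psi(T)\le\log2<2\log\varphi$. For a full triangle with masses $y_1,y_2,y_3$, direct calculation and concavity give
$$\Psi(T)=-\sum_i(1-y_i)\log(1-y_i)\le2\log\tfrac32<2\log\varphi.$$
For a proper triangle we use Gibbs' inequality in the form
$$\Phi(\{s,t\})\le P(s)\log(1+1/\theta)+P(t)\log(1+\theta), \tag{14}$$
with equality exactly when $P(s)=\theta P(t)$. Apply it to both tight edges, with $s$ the center and $\theta=\varphi$. This gives $\Psi(T)\le2\log\varphi$, with equality only for masses proportional to $(\varphi,1,1)$. Since $\frac32<\varphi<2$, compactness proves (13).

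*Step 2: regular regions.* Let $Z$ be the set of vertices of irregular triangles, and put $\xi=\sum_{T\text{ irregular}}P(T)$. Then $P(Z)\le\xi$.

In a regular triangle, the heavier end of a tight edge is the center. If $s\notin Z$ is the center of one of its triangles, it is therefore the center of the adjacent ones, and so of all six. In that case $d(s)=6$. Otherwise each triangle at $s$ has exactly one tight edge at $s$, and $d(s)=3$. Thus every point outside $Z$ is crystalline.

Along a shortest path from $s$ to $Z$, every edge lies in a regular triangle, so each step changes the mass by a factor of at most two. Consequently, for $r\ge1$,
$$P\{s:\rho(s,Z)\le r\}=O(r^22^r\xi). \tag{15}$$

*Step 3: single erasures.* Take $\theta=\theta_p$, which lies in $[1,2]$ for small $p$, and take $\omega$ as in Lemma 5. Put $\beta(s)=6\log(1+1/\theta)$ if $d(s)=6$, and $\beta(s)=3\log(1+\theta)$ otherwise. By (5), both values are $6\log\varphi+O(p)$. Consider the excess
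$$\Psi(T)-\tfrac13\sum_{s\in T}P(s)\beta(s).$$

- If $T$ is irregular, (13) bounds the excess by $-(c-O(p))P(T)$.
- If $T$ is regular and its center has degree six, its other vertices have smaller degree. By (14), the excess is nonpositive.
- If $T$ is regular and its center has smaller degree, that center lies in $Z$ and carries at least a third of $P(T)$. By (13), the total excess of all such triangles is at most $O(p)P(Z)=O(p\xi)$.

Each point lies in six triangles. Summing over $T$ gives, for small $p$,
$$A\le\sum_sP(s)\beta(s)-\tfrac c4\xi. \tag{16}$$

*Step 4: all erasure patterns.* Let $L=L_{\{f\}}(s)\in\mathcal L_1$. Given that $f$ is erased, the probability that another state joins this list is at most $\sum_{s'}p^{\max(1,\rho(s,s')-1)}=O(p)$. Hence $\pi(L)\ge p'$ for a common value $p'=p-O(p^2)>0$. Also,
$$\sum_{L\in\mathcal L_1}\Delta_\omega(L)=\sum_sP(s)\lambda_\omega(s)-A.$$
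Keeping only these lists in the subtracted sum of (2), and using (16),
$$\mathcal H(x,P)\le\sum_sP(s)\Big[h_\omega(s)+p'\big(\beta(s)-\lambda_\omega(s)\big)\Big]-\tfrac c4p'\xi.$$

By Lemma 1 and (5), the bracket always equals $\eta_{\rm nc}(p)+O(p^2)$. If $\rho(s,Z)>3m+3$ with $m\ge2$, then $s$ lies in a rhombille region and $\lambda_\omega(s)=\beta(s)$. By Lemma 5 and the choice of $\theta_p$, the bracket then equals $\eta_{\rm nc}(p)+O(mp^m)$, whether $s$ is a hub or on the rim. Grouping states by the largest such $m$ and applying (15), we obtain
$$\mathcal H(x,P)\le\eta_{\rm nc}(p)+\Big(O(p^2)+\sum_{m\ge2}O\big(m^3(8p)^m\big)-\tfrac c4p'\Big)\xi.$$
For $p\le\frac1{16}$, the series is $O(p^2)$. The coefficient of $\xi$ is therefore negative when $p$ is below an absolute constant. ∎
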